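# The Price of Learning the Arrival Distribution in Online Scheduling with Multi-Stage Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a scheduler that serves a stream of multi-stage tasks and is judged by its total reward divided by its total cost. Existing algorithms approach the best ratio by adapting to the distribution of task arrivals. We ask how much worst-case protection this gives up when the arrivals follow no distribution. Let $\kappa=c_{\max}/c_{\min}$. A scheduler that ignores costs is within a factor $\kappa$ of the best ratio in hindsight, but it need not converge to the optimum on i.i.d. arrivals. Among schedulers that do converge, we show that the best worst-case factor is exactly $\kappa$ when the number of tasks is known and exactly $2\kappa-1$ when it is not. It is exactly $\kappa^2$ for schedulers that also converge again after a change, and the COLD algorithm attains this value. For an unknown horizon we determine the whole trade-off: securing a fraction $\alpha\in(1/\kappa,1]$ of the i.i.d. optimum costs the factor

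$$\kappa-1+\frac{\big(\sqrt\kappa-\sqrt{(1-\alpha)(\kappa-1)}\big)^2}{\alpha}.$$

Our algorithm, *Worst-case-Aware Ratio Maximization* (WARM), attains this curve in unknown linear MDPs. Its leading additive error is $\tilde{\mathcal O}(d\sqrt{MH/K})$ for $K$ tasks, $M$ types, $H$ stages and feature dimension $d$. The lower bounds hold even when the MDPs are known.

## 1 Introduction

Cloud platforms and recommendation services process tasks one after another and measure efficiency by reward per unit of cost (Neely, 2021; Xu et al., 2024). When a task involves several dependent decisions, it is modeled as an episodic Markov decision process (MDP) determined by its type (Xu et al., 2025). An optimal scheduler maximizes reward minus a price times cost within every task, and the correct price is the optimal ratio itself (Dinkelbach, 1967). The right way to serve one type therefore depends on which other types arrive.

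This creates two competing demands: *consistency* and *robustness*. On stationary arrivals, a consistent scheduler must pass up rewards that are too expensive at the current price. If later tasks are poorer, those rewards turn out to have been bargains, and a robust scheduler must limit the damage. Additive objectives have no such conflict, because each type can be optimized separately.

Existing scheduling algorithms address the first demand. The closest work is COLD (Huang and Liu, 2026), which has regret $\tilde{\mathcal O}(\sqrt{Md^3H^4K})$ in multi-task linear MDPs with i.i.d. arrivals and leaves adversarial arrivals open. The second demand has an elementary answer: maximizing reward and ignoring cost loses at most a factor $\kappa$ on any sequence. We ask whether a scheduler can learn the optimal price and keep that guarantee, and if not, exactly what it must give up. Our contributions are:

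**Algorithm design.** WARM learns the price while the arrivals look stationary. Otherwise it randomizes between maximizing reward and minimizing cost, with a probability set by how much it has already spent. A variant for a known horizon switches to a fixed discounted price.

**Theoretical analysis.** We determine the exact consistency–robustness curve for an unknown horizon. In particular, vanishing average regret is compatible with the factor $2\kappa-1$ and with no smaller one. A known horizon lowers this to exactly $\kappa$. In both cases the leading i.i.d. regret is $\tilde{\mathcal O}(d\sqrt{MHK})$, which is below the bound for COLD.

**The cost of tracking.** COLD recovers after a change in the arrivals, which may look like a form of robustness. We show that any algorithm with this property can lose a factor $\kappa^2$ on a sequence with two types and one change, and that COLD loses no more.

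## 2 Related work

**Ratio objectives.** Neely (2021) obtained optimal convergence rates for renewal systems with i.i.d. tasks. Xu et al. (2024, 2025) added bandit feedback and multi-stage tasks. Neely (2025, 2026) developed adaptive renewal algorithms, the first of which underlies COLD. Their guarantees concern stationary stretches, rather than the ratio over a whole nonstationary sequence. Mannor and Shimkin (2008) showed that no-regret strategies need not exist for payoff per unit time in repeated games. To our knowledge, the trade-off studied here has not been determined before.

**Simultaneous stochastic and adversarial guarantees.** In budgeted allocation, dual methods combine sublinear stochastic regret with a competitive guarantee (Balseiro et al., 2023; Chiefari et al., 2026). Mirrokni et al. (2012) showed that the two goals can conflict. In those problems a constraint couples the rounds, while here the coupling comes from the objective.

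We borrow several ideas. Testing for stochastic behavior and then switching is due to Bubeck and Slivkins (2012). The terms consistency and robustness follow Lykouris and Vassilvitskii (2018). Lower bounds built from many phases are familiar from adversarial knapsack problems (Immorlica et al., 2022). For learning within a task we use LSVI-UCB++ (He et al., 2023) as a black box, which accounts for our dependence on $d$ and $H$.

## 3 Preliminaries

**Multi-task linear MDPs.** We use the model of Huang and Liu (2026). There are $M$ task types with a common state space, a finite action space and horizon $H$. Transitions, rewards and costs are linear in a known feature map $\phi(s,a)\in\mathbb R^d$, with unknown coefficients that depend on the type and stage. We assume the usual normalization (Jin et al., 2020): features have norm at most $1$, and coefficients have norm at most $\sqrt d$. Per-stage rewards lie in $[0,r_{\max}]$ and costs lie in $[c_{\min},c_{\max}]$, with $0<c_{\min}<c_{\max}$.

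At time $k$ the scheduler sees the type $m_k$, and the initial state is drawn from $\nu(m_k)$. It observes the rewards and costs of the actions it takes. We divide rewards by $Hr_{\max}$ and costs by $Hc_{\min}$, so task $k$ has total reward $r_k\in[0,1]$ and total cost $c_k\in[1,\kappa]$. Let $R_K$ and $C_K$ be their sums over $k\le K$. Let $V^\pi(m)$ and $W^\pi(m)$ be the expected reward and cost of a Markov policy $\pi$ on type $m$. Define

$$\theta_K:=\frac{\mathbb E[R_K]}{\mathbb E[C_K]},\qquad \mathrm{OPT}_K:=\max_\pi\frac{\sum_{k\le K}V^\pi(m_k)}{\sum_{k\le K}W^\pi(m_k)}.$$

For i.i.d. arrivals, let $\theta^\star:=\max_\pi\mathbb E V^\pi(m_1)/\mathbb E W^\pi(m_1)$. Policies may depend on the type.

**Consistency and robustness.** On a given model, an algorithm is:

- *$\alpha$-consistent* if $\liminf_K\theta_K\ge\alpha\theta^\star$ for every arrival distribution;
- *$\rho$-robust* if $\theta_K\ge\mathrm{OPT}_K/\rho-o(1)$, uniformly over deterministic arrival sequences;
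- *tracking* if, whenever $\lfloor uK\rfloor$ tasks of one type are followed by tasks of another, for fixed $u\in(0,1)$, its ratio of expected reward to expected cost on each stretch tends to the optimal ratio for that type.

An algorithm is *anytime* if it does not use $K$.

For $\alpha\in(1/\kappa,1]$, set

$$w:=(1-\alpha)(\kappa-1),\qquad \sigma:=\frac{\alpha}{(\sqrt\kappa-\sqrt w)^2},\qquad \rho(\alpha):=\kappa-1+\frac1\sigma. \tag{1}$$

Cauchy–Schwarz gives $\sqrt\alpha+\sqrt w<\sqrt\kappa$, so $\sigma<1$ and $\rho(\alpha)>\kappa$.

The notation $\mathcal O$ hides factors depending only on $\alpha,r_{\max},c_{\min},c_{\max}$, and $\tilde{\mathcal O}$ also hides logarithms. We write $[x]_a^b$ for the projection of $x$ onto $[a,b]$.

## 4 Algorithm design

WARM assigns each task to a *learner*, meaning a no-regret algorithm for one fixed additive payoff, run separately on each type (Appendix B). It keeps a *cost-blind learner* with payoff $r$ and a *frugal learner* with payoff $-c$. It also launches *priced learners* with payoffs $r-qc$, for $q\in[0,1]$.

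Let $N_k\in\mathbb N^M$ count the types among the first $k$ tasks. Time $k$ *passes the test* if

$$\max_{i\le k}\big\|N_i-\tfrac ik N_k\big\|_1\le\tau_k:=2\sqrt{Mk}+6\sqrt{k\ln k}. \tag{2}$$

**Algorithm 1** WARM (Worst-case-Aware Ratio Maximization)

**Require:** $\alpha$. Set $\rho=\rho(\alpha)$ and $E=0$. For $k=1,2,\dots$:

1. If $k$ is a power of two, start a fresh copy of LEARN and clear the alarm.
2. Observe $m_k$. Raise the alarm if time $k$ fails the test.
3. If the alarm is clear, serve the task by LEARN. Add $c_k-1$ to $E$, and set $\lambda\leftarrow\max\{\rho\sigma,\,1+E/k\}$.
4. Otherwise, use the *fallback*. With probability $\lambda/\rho$, serve the task by the cost-blind learner and add $c_k-1$ to $E$. With the remaining probability, serve it by the frugal learner.

The algorithm has two components, and a known horizon permits a different fallback.

**Price learning for consistency:** For $\alpha<1$ and $y\in[1,\kappa]$, let $\psi(y)$ be the largest $p\in[0,\sigma]$ satisfying $p(\kappa-w-y)\le1-\alpha$. For $\alpha=1$, let $\psi\equiv0$.

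LEARN starts with $q_0=0$ and $y_0=1$, and works in blocks $j=0,1,\dots$ of length $n_j=\lceil(1+1/\kappa)^j\rceil$. In block $j$ it launches a fresh learner at price $q_j$. Each task goes to the cost-blind learner with probability $p_j=\psi(y_j)$, and otherwise to the priced learner. Let $B_j$ and $G_j$ be the respective total payoffs of these two learners in the block. The update is

$$q_{j+1}=\Big[q_j+\frac{G_j}{\kappa(1-p_j)n_j}\Big]_0^1,\qquad y_{j+1}=\Big[\frac{B_j}{p_jn_jq_{j+1}}\Big]_1^\kappa, \tag{3}$$

with $y_{j+1}=1$ if $p_jq_{j+1}=0$. Thus $q_j$ estimates the optimal ratio and, when $\alpha<1$, $q_jy_j$ estimates the largest reward per task. The mixture is designed to collect a share $\sigma$ of the available reward while keeping a fraction $\alpha$ of the optimal ratio.

**Randomized fallback for robustness:** The quantity $1+E/k$ bounds the factor by which the scheduler has overspent, up to learning error. The fallback keeps this factor below $\lambda$ and collects a share $\lambda/\rho$ of the available reward. Since $\rho\sigma=1+(\kappa-1)\sigma$, we have $\lambda\in[\rho\sigma,\kappa]$. Hence $p=\lambda/\rho$ satisfies

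$$\sigma\le p\le1,\qquad 1+(\kappa-1)p\le\rho p=\lambda. \tag{4}$$

**Frozen price for a known horizon:** The variant WARM$_K$ runs a single copy of LEARN with $\alpha=1$, and uses the threshold $\tau_K$ in every test. If the first failure is at time $t+1$, it gives all remaining tasks to a fresh learner at price

$$q=\frac tK\cdot\frac{R_t}{C_t}. \tag{5}$$

## 5 Main results and proof sketch

Let $\xi:=d\sqrt{MHK}+Md^7H^7$.

**Theorem 1 (Unknown horizon).** *Let $\alpha\in(1/\kappa,1]$.*

*(a) For every $K$, WARM satisfies*

$$\theta_K\ge\alpha\theta^\star-\tilde{\mathcal O}(\xi/K)\quad\text{on i.i.d. arrivals},$$

$$\theta_K\ge\mathrm{OPT}_K/\rho(\alpha)-\tilde{\mathcal O}(\xi/K)\quad\text{on every arrival sequence}.$$

*(b) For every $\rho<\rho(\alpha)$, there is a model with $d=2$ and finitely many types on which no anytime algorithm is both $\alpha$-consistent and $\rho$-robust, even if it knows the model.*

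The curve has $\rho(1)=2\kappa-1$ and tends to $\kappa$ as $\alpha\downarrow1/\kappa$. It is steep near full consistency:

$$\rho(1-\epsilon)=2\kappa-1-2\sqrt{\kappa(\kappa-1)\epsilon}+\mathcal O(\epsilon).$$

For $\kappa=10$, giving up a tenth of the i.i.d. optimum lowers the factor from $19$ to about $14.4$. This removes half of its excess over $\kappa$.

**Theorem 2 (Known horizon).** *(a) WARM$_K$ satisfies $\theta_K\ge\theta^\star-\tilde{\mathcal O}(\xi/K)$ on i.i.d. arrivals, and $\theta_K\ge\mathrm{OPT}_K/\kappa-\tilde{\mathcal O}(\xi/K)$ on every sequence. (b) For every $\rho<\kappa$, there is a two-type model on which no algorithm is both $1$-consistent and $\rho$-robust.*

The upper bounds in both theorems also hold for the realized ratio $R_K/C_K$, with probability $1-\mathcal O(1/K)$.

**Theorem 3 (Tracking).** *(a) COLD is tracking and $\kappa^2$-robust. (b) For every $\rho<\kappa^2$, there is a two-type model on which no tracking algorithm is $\rho$-robust, even if it knows $K$.*

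### 5.1 Proof sketch of Theorem 1

The proof rests on one quantity: the share $a$ of the maximum possible reward that the scheduler has collected.

First, consistency limits this share. On a suitable task with two options, a ratio of at least $\alpha\theta^\star$ forces $a\le\sigma$. Conversely, LEARN achieves the share $\sigma$ on every model.

Second, a share $a$ can be maintained at the factor $\kappa-1+1/a$. Maximizing reward with probability $a$, and minimizing cost otherwise, preserves the share and inflates cost by at most $1+(\kappa-1)a$. Dividing this inflation by $a$ gives the factor.

Third, no smaller factor is sustainable. The adversary sends a very long phase of tasks that offer tiny rewards at high cost. Because the sequence may end there, a $\rho$-robust scheduler can accept only about a fraction $(\rho a-1)/(\kappa-1)$ of them. If $\rho<\kappa-1+1/a$, this fraction is below $a$, so the share falls. A much longer phase then makes the earlier costs negligible, and the argument repeats from the smaller share. Eventually the share would have to be negative.

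## 6 Conclusion

Learning the arrival distribution has an exact worst-case price in ratio scheduling. A scheduler with vanishing average regret can keep the cost-blind factor $\kappa$ if it knows the horizon, and must accept $2\kappa-1$ if it does not. Requiring optimality on each stationary stretch raises the factor to $\kappa^2$.

**Beyond worst-case models.** These constants are worst cases over models. The lower bound in Theorem 1 uses rewards on many scales, and its number of types grows as $\rho$ approaches $\rho(\alpha)$. We have not determined the curve for a fixed number of types, or for a known horizon with $\alpha<1$.

## References

Balseiro, S.R., Lu, H. & Mirrokni, V. (2023) The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* **71**(1):101–119.

Bubeck, S. & Slivkins, A. (2012) The best of both worlds: Stochastic and adversarial bandits. In *COLT*.

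Chiefari, E.F., Stradi, F.E., Castiglioni, M. & Marchesi, A. (2026) Online resource allocation with general constraints. *arXiv:2605.10519*.

Dinkelbach, W. (1967) On nonlinear fractional programming. *Management Science* **13**(7):492–498.

He, J., Zhao, H., Zhou, D. & Gu, Q. (2023) Nearly minimax optimal reinforcement learning for linear Markov decision processes. In *ICML*.

Huang, Y. & Liu, X. (2026) Lyapunov-driven optimistic learning for online scheduling with multi-stage tasks. In *NeurIPS*.

Immorlica, N., Sankararaman, K.A., Schapire, R. & Slivkins, A. (2022) Adversarial bandits with knapsacks. *Journal of the ACM* **69**(6).

Jin, C., Yang, Z., Wang, Z. & Jordan, M.I. (2020) Provably efficient reinforcement learning with linear function approximation. In *COLT*.

Lykouris, T. & Vassilvitskii, S. (2018) Competitive caching with machine learned advice. In *ICML*.

Mannor, S. & Shimkin, N. (2008) Regret minimization in repeated matrix games with variable stage duration. *Games and Economic Behavior* **63**(1):227–258.

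Mirrokni, V., Oveis Gharan, S. & Zadimoghaddam, M. (2012) Simultaneous approximations for adversarial and stochastic online budgeted allocation. In *SODA*.

Neely, M.J. (2021) Fast learning for renewal optimization in online task scheduling. *Journal of Machine Learning Research* **22**(279):1–44.

Neely, M.J. (2025) Adaptive optimization for stochastic renewal systems. *Mathematics* **13**(23):3850.

Neely, M.J. (2026) Adaptive utility optimization for stochastic renewal systems. *arXiv:2610.14297*.

Xu, Y., Wang, S., Guo, H., Liu, X. & Shao, Z. (2024) Learning to schedule online tasks with bandit feedback. In *AAMAS*.

Xu, Y., Guo, H., Shao, Z. & Liu, X. (2025) No regret reinforcement learning algorithms for online scheduling with multi-stage tasks. In *IJCAI*.

## A Roadmap of the proof

- Appendix B treats the mixing rule, the learners and the test.
- Appendix C analyzes LEARN on arrivals that pass the test.
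- Appendix D proves Theorems 1(a) and 2(a).
- Appendix E proves the three lower bounds.
- Appendix F proves Theorem 3(a).

We write $X\succeq Y$, or $Y\preceq X$, for $X\ge Y-\tilde{\mathcal O}(\xi)$. We only ever add $\mathcal O(\log^2K)$ such relations.

For Theorems 1(a) and 2(a), it suffices to show that $R_K\succeq zC_K$ with probability $1-\mathcal O(1/K)$, where $z\in[0,1]$ is the deterministic target ratio. Indeed, $R_K-zC_K\ge-\kappa K$ always holds, so the relation survives taking expectations. We then divide by $\mathbb E[C_K]\ge K$.

## B Basic properties

**Lemma 1 (Mixing rule).** *For $y\in[1,\kappa]$ and $p=\psi(y)$,*

$$1-p+py\ge\alpha(1-p+p\kappa),\qquad 1-p+py\ge\sigma y. \tag{6}$$

*If $\alpha<1$, then $\psi(y)\ge\psi(1)>0$. Moreover, $y^\star:=\kappa-\sqrt{\kappa w}$ lies in $(1,\kappa)$, and any $p$ satisfying the first inequality at $y^\star$ has $1-p+py^\star\le\sigma y^\star$.*

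*Proof.* For $\alpha=1$ we have $p=0$ and $\sigma=1/\kappa$, so (6) holds. Let $\alpha<1$. The first inequality rearranges to $p(\kappa-w-y)\le1-\alpha$, the constraint defining $\psi$. This also shows that $\psi$ is positive and nondecreasing.

The second inequality is clear if $p=\sigma$. Otherwise $z:=\kappa-y>w$ and $p=(1-\alpha)/(z-w)$. For this value of $p$ we have $1-p+py=\alpha z/(z-w)$. Therefore

$$\frac{y}{1-p+py}=\frac{\kappa+w-z-\kappa w/z}{\alpha}\le\frac{(\sqrt\kappa-\sqrt w)^2}{\alpha}=\frac1\sigma.$$

Equality holds at $z=\sqrt{\kappa w}$, which lies in $(w,\kappa-1)$ because $\alpha>1/\kappa$. At $y^\star$, the first inequality says $p\le(1-\alpha)/(z-w)$. The last claim follows because $1-p+py^\star$ increases with $p$. □

We use the main theorem of He et al. (2023). *In a linear MDP with dimension $d$, horizon $H$ and known per-stage rewards in $[0,1]$, LSVI-UCB++ has regret $\tilde{\mathcal O}(d\sqrt{H^3n}+d^7H^8)$ over $n$ episodes, with probability at least $1-7\delta$.* Regret here is the sum of the value gaps at the realized initial states.

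**Construction of a learner.** Our payoffs are unknown, so we move them into the transitions. Rescale the per-stage payoff affinely to $g_h\in[0,1]$, multiplying it by $H/(1+\kappa)$. The function $g_h$ is linear in $\phi$, because transition probabilities sum to one and so constants are linear in $\phi$.

Define an auxiliary MDP with horizon $2H$ and two new absorbing states, *win* and *lose*. At stage $h\le H$ it stops with probability $1/(H-h+1)$, and otherwise follows the true transition. On stopping, it enters *win* with probability $g_h(s,a)$ and *lose* otherwise. Its only reward is $1$ per stage in *win* during stages $H+1,\dots,2H$.

The stopping stage is uniform, so each Markov policy has value $\mathbb E\sum_hg_h$. The auxiliary MDP is linear in dimension $d+2$ and has known rewards. Padding the features with $\mathcal O(d)$ zeros restores the normalization. We simulate it from the real task, and after the simulated stop we finish the real task with the same policy.

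For each type, the learner runs LSVI-UCB++ on this MDP in successive runs of $1,2,4,\dots$ episodes. A run starting at system time $k$ uses $\delta=(k+1)^{-3}$. Let $f(m)$ denote the optimal expected payoff of the learner's objective on type $m$.

**Lemma 2 (Learners).** *Fix an arrival sequence. With probability $1-\mathcal O(1/K)$, the following hold for every learner and every interval $I\subseteq[K]$, where $I'\subseteq I$ is the set of tasks assigned to that learner.*

*(a) Its total payoff on $I'$ is $\sum_{k\in I'}f(m_k)\pm\tilde{\mathcal O}(\xi)$.*

*(b) If its assignment probability is $p$ throughout $I$, then $|I'|=p|I|\pm\tilde{\mathcal O}(\xi)$ and $\sum_{k\in I'}f(m_k)=p\sum_{k\in I}f(m_k)\pm\tilde{\mathcal O}(\xi)$.*

*Proof.* Tasks are assigned without looking at their initial states, so each run sees ordinary episodes of its MDP. At most one run starts at each time. Hence all runs starting after time $\sqrt K$ meet their regret bounds with probability $1-\mathcal O(1/K)$. Value gaps are nonnegative, so these bounds also cover unfinished runs and subsets of episodes.

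Runs starting by time $\sqrt K$ contain at most $2\sqrt K$ episodes per learner. Undoing the scaling and applying Cauchy–Schwarz over types bounds each learner's regret by $\tilde{\mathcal O}(\xi)$.

The payoff on an assigned task equals $f(m_k)$, minus its value gap, plus a bounded martingale difference. The assignment coins also produce bounded martingale differences. Apply Azuma–Hoeffding to all prefixes and to the $\mathcal O(\log^2K)$ learners. □

**Lemma 3 (Test).** *On i.i.d. arrivals, the following hold with probability $1-\mathcal O(1/K)$. Every $k\in[\sqrt K,K]$ passes the test, every $k\le K$ passes it with threshold $\tau_K$, and $\mathrm{OPT}_K\ge\theta^\star-\tilde{\mathcal O}(K^{-1/2})$.*

*Proof.* Let $P$ be the arrival distribution. Cauchy–Schwarz gives $\mathbb E\|N_i-iP\|_1\le\sqrt{Mi}$. By McDiarmid's inequality and a union bound, with probability at least $1-k^{-3}$,

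$$\max_{i\le k}\|N_i-iP\|_1\le\sqrt{Mk}+\sqrt{8k\ln k}\le\tau_k/2.$$

The triangle inequality and a union bound over $k\ge\sqrt K$ give the first two claims. The third is Hoeffding's inequality for $V^\pi(m_k)-\theta^\star W^\pi(m_k)$, with $\pi$ optimal. □

## C Learning on balanced arrivals

Fix an arrival sequence and work on the event of Lemma 2. Let $x(m):=\max_\pi V^\pi(m)$.

**Lemma 4.** *Suppose that time $t\le K$ passes the test with a threshold of at most $\tau_K$. Put $\vartheta=\mathrm{OPT}_t$ and $\bar x=\frac1t\sum_{k\le t}x(m_k)$. If a copy of LEARN has served $n$ tasks by time $t$, with total reward $R$ and total cost $C$, then*

$$R\succeq\alpha\vartheta C,\qquad R\succeq\sigma\bar xn,\qquad \kappa R\succeq\bar xC. \tag{7}$$

*Proof.* Define

$$F(q):=\frac1t\sum_{k\le t}\max_\pi\big[V^\pi(m_k)-qW^\pi(m_k)\big].$$

Then $F(\vartheta)=0$ and $F(0)=\bar x$. All slopes of $F$ lie in $[-\kappa,-1]$, so $\vartheta\le\bar x\le\kappa\vartheta$. Also, $q\mapsto q+F(q)/\kappa$ is a contraction with factor $1-1/\kappa$ and fixed point $\vartheta$.

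By (2), the type counts of any interval $I\subseteq[t]$ are within $2\tau_K$ of $|I|N_t/t$ in $\ell_1$. Lemma 2 then shows that, over the first $n'$ tasks of block $j$, the priced and cost-blind learners earn payoffs

$$(1-p_j)n'F(q_j)\pm\tilde{\mathcal O}(\xi)\qquad\text{and}\qquad p_jn'\bar x\pm\tilde{\mathcal O}(\xi). \tag{8}$$

Since $p_j\le\sigma<1$, the update (3) gives

$$|q_{j+1}-\vartheta|\le(1-1/\kappa)|q_j-\vartheta|+\tilde{\mathcal O}(\xi/n_j).$$

Multiply by $(1+1/\kappa)^{j+1}$. The rescaled errors contract with factor $1-\kappa^{-2}$, so $|q_j-\vartheta|=\tilde{\mathcal O}(\xi/n_j)$.

Suppose that $\alpha<1$. Then $p_j\ge\psi(1)>0$, and $q_{j+1}y_{j+1}$ is the projection of $B_j/(p_jn_j)$ onto $[q_{j+1},\kappa q_{j+1}]$. Since $\bar x\in[\vartheta,\kappa\vartheta]$, (8) gives $|q_jy_j-\bar x|=\tilde{\mathcal O}(\xi/n_j)$. Multiplying (6) by $q_j$ yields

$$(1-p_j)\vartheta+p_j\bar x\ge\max\{\alpha\vartheta(1-p_j+p_j\kappa),\ \sigma\bar x\}-\tilde{\mathcal O}(\xi/n_j). \tag{9}$$

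For $\alpha=1$, (9) holds directly because $p_j=0$ and $\bar x\le\kappa\vartheta$.

Now take the first $n'\le n_j$ tasks of block $j$. Use superscripts $P$ and $B$ for the totals of the priced and cost-blind learners. By (8), the bound on $|q_j-\vartheta|$ and Lemma 2(b),

$$R^P\succeq\vartheta C^P,\quad C^P\succeq(1-p_j)n',\quad R^B\succeq p_jn'\bar x,\quad C^B\preceq\kappa p_jn'.$$

Together with (9), these imply

$$R^P+R^B-\alpha\vartheta(C^P+C^B)\succeq n'\big[(1-\alpha)(1-p_j)\vartheta+p_j(\bar x-\alpha\kappa\vartheta)\big]\succeq0,$$

$$R^P+R^B\succeq n'\big[(1-p_j)\vartheta+p_j\bar x\big]\succeq\sigma\bar xn'.$$

They also give $\kappa R^P\succeq\bar xC^P$ and $\kappa R^B\succeq\bar xC^B$. Summing over the $\mathcal O(\log K)$ blocks proves (7). □

## D Proofs of the upper bounds

### D.1 Proof of Theorem 1(a)

**Consistency.** Condition on an arrival sequence satisfying Lemma 3. The fallback serves at most $2\sqrt K$ tasks. Apply the first relation in (7), with $t=K$, to every copy of LEARN. This gives $R_K\succeq\alpha\,\mathrm{OPT}_KC_K\succeq\alpha\theta^\star C_K$.

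**Robustness.** Fix any sequence, and let $E_k$ be the value of $E$ after task $k$. Let $t\le K$ be the last task served by LEARN. It exists because time $1$ passes the test. Time $t$ passes as well, so we may define $\bar x$ as in Lemma 4.

The set $[t]$ splits into $\mathcal O(\log K)$ intervals, each served either by one copy of LEARN or by the fallback with a constant probability $p$. We claim that an interval with length $n$, reward $R$ and increment $\Delta E$ satisfies

$$R\succeq\sigma\bar xn,\qquad \rho R\succeq\bar x(n+\Delta E). \tag{10}$$

For LEARN, $n+\Delta E$ is the total cost, so (10) follows from (7) and $\rho\ge\kappa$. For the fallback, Lemma 2 and (2) give $R\succeq p\bar xn$ and $\Delta E\preceq(\kappa-1)pn$. Then (10) follows from (4).

Let $\lambda=\max\{\rho\sigma,1+E_t/t\}$, the value set at time $t$. Summing each relation in (10) gives $\rho R_t\succeq\lambda\bar xt$. All later tasks use the fallback with $p=\lambda/\rho$. By Lemma 2 and (4),

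$$\rho R_K\succeq\lambda X,\qquad E_K\preceq(\lambda-1)K,\qquad\text{where }X:=\sum_{k\le K}x(m_k).$$

Let $\ell(m):=\min_\pi W^\pi(m)\ge1$ and $Z:=\sum_{k\le K}\ell(m_k)\ge K$. By Lemma 2(a), the frugal learner spends at most the sum of $\ell(m_k)$ over its tasks, up to $\tilde{\mathcal O}(\xi)$. Every other task has $c_k\le\ell(m_k)+(c_k-1)$. Hence $C_K\preceq Z+E_K\preceq\lambda Z$.

Finally, $\mathrm{OPT}_K\le X/Z\le1$, so

$$\rho R_K\succeq\lambda X\ge\mathrm{OPT}_K\,\lambda Z\succeq\mathrm{OPT}_K\,C_K. \qquad\square$$

### D.2 Proof of Theorem 2(a)

If no test fails, Lemma 4 gives $R_K\succeq\mathrm{OPT}_KC_K$. With Lemma 3, this also proves the i.i.d. bound.

Otherwise let $t+1$ be the first failure. Put

$$n=K-t,\qquad\beta=R_t/C_t,\qquad\omega=\mathrm{OPT}_K/\kappa,\qquad T=(\beta-\omega)t.$$

The price (5) satisfies $q\le\beta$ and $(\beta-q)t=qn$. On the last $n$ tasks, let $(R',C')$ be the algorithm's totals and let $(R^\star,C^\star)$ be the expected totals of a policy attaining $\mathrm{OPT}_K$. Both costs lie in $[n,\kappa n]$.

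On the first $t$ tasks that policy spends at least $t$ and earns at most $\bar xt$. The last relation in (7) gives $\bar xt\preceq\kappa\beta t$. Thus $\kappa\omega(t+C^\star)\preceq\kappa\beta t+R^\star$. This and Lemma 2(a) yield, respectively,

$$R^\star\succeq\kappa(\omega C^\star-T),\qquad R'\succeq R^\star+q(C'-C^\star). \tag{11}$$

We must show that $S:=(\beta-\omega)C_t+R'-\omega C'\succeq0$.

*Case 1: $\omega\ge q$.* By (11),

$$R'-\omega C'\succeq-\kappa T+(\kappa\omega-q)C^\star-(\omega-q)C'\ge-\kappa T+(\kappa-1)qn.$$

Since $0\le\kappa t-C_t\le(\kappa-1)t$,

$$S\succeq(\omega-\beta)(\kappa t-C_t)+(\kappa-1)qn\ge(\kappa-1)\big[qn-(\beta-q)t\big]=0.$$

*Case 2: $\omega<q$.* Now $S\ge T+R'-\omega C'$, and there are three possibilities.

- If $\kappa\omega\le q$, then $T-\omega C'\ge\beta t-\kappa\omega K=(q-\kappa\omega)K\ge0$.
- If $C'\ge C^\star$, then (11) gives $R'-\omega C'\succeq R^\star-\omega C^\star\ge R^\star/\kappa-\omega C^\star\succeq-T$.
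- If $\kappa\omega>q$ and $C'<C^\star$, then (11) gives $\kappa(T+R')\ge\kappa T+R'\succeq\kappa\omega C^\star-q(C^\star-C')\ge\kappa\omega C'$.

In each case $S\succeq0$. □

## E Proofs of the lower bounds

All instances have one state and two actions with one-hot features. The *cheap* action has cost $1$ and the *expensive* action has cost $\kappa$. Write $\langle b,b'\rangle$ for the type whose two rewards are $b$ and $b'$. For general $H$, each stage carries a $1/H$ share of these amounts, and fractions of decisions below refer to stages.

### E.1 Proof of Theorem 1(b)

The function $\rho(\cdot)$ is continuous, and $1$-consistency implies $\alpha$-consistency. We may therefore assume $\alpha<1$. Increasing $\rho$ only weakens robustness, so we may also assume $\kappa-1<\rho<\rho(\alpha)$.

Choose $\delta\in(0,1)$ small enough that

$$g:=\rho(1+\delta)^2-\kappa+1<1/\sigma,\qquad \zeta:=\frac{\delta g}{\kappa-1}<1.$$

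Choose integers $L\ge1+\kappa/\delta$ and $n$ with $(1-\zeta)^n<1-g\sigma$. Put $X_i=(1+\delta)^iy^\star/\kappa$, with $y^\star$ from Lemma 1. The model has types

$$0:\ \langle1/\kappa,\ y^\star/\kappa\rangle,\qquad i:\ \langle0,\ \delta X_{i-1}/L^i\rangle\quad(1\le i\le n).$$

Phase $i=0,\dots,n$ consists of $NL^i$ tasks of type $i$. The largest possible reward through phase $i$ is $NX_i$.

Suppose that an anytime algorithm is $\alpha$-consistent and $\rho$-robust. Let $p_i$ be its expected fraction of expensive decisions in phase $i$. This does not depend on whether the sequence continues afterwards. Pass to a subsequence $N\to\infty$ along which every $p_i$ converges, and work with the limits.

Let $a_i\ge0$ be the algorithm's expected reward through phase $i$, divided by $NX_i$. Then $(1+\delta)a_i=a_{i-1}+\delta p_i$, that is,

$$a_i-a_{i-1}=\delta(p_i-a_i). \tag{12}$$

Phase $0$ is an i.i.d. sequence from a point mass, with $\theta^\star=1/\kappa$. Consistency and Lemma 1 give $a_0\le\sigma$.

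Now end the sequence after phase $i\ge1$. Consider the policy that is expensive on types below $i$ and cheap on type $i$. It earns $NX_{i-1}$ at a cost of at most

$$NL^i+\kappa N\sum_{j<i}L^j\le(1+\delta)NL^i.$$

The algorithm earns $Na_iX_i$ at a cost of at least $NL^i(1+(\kappa-1)p_i)$. Robustness therefore requires

$$\rho(1+\delta)^2a_i\ge1+(\kappa-1)p_i,\qquad\text{equivalently}\qquad p_i-a_i\le-\frac{1-ga_i}{\kappa-1}.$$

Put $z_i=1-ga_i$. Substituting into (12) gives $z_i-z_{i-1}\ge\zeta z_i$. Hence

$$z_n\ge\frac{z_0}{(1-\zeta)^n}\ge\frac{1-g\sigma}{(1-\zeta)^n}>1,$$

which contradicts $a_n\ge0$. □

### E.2 Proofs of Theorems 2(b) and 3(b)

Fix $y\in(1,\kappa)$ and $u\in(0,1)$. Send $\lfloor uK\rfloor$ tasks of type $\langle1/\kappa,y/\kappa\rangle$, followed by tasks of type $\langle0,\epsilon\rangle$. Playing expensive on the first type and cheap on the second shows that

$$\liminf_K\mathrm{OPT}_K\ge\frac{uy/\kappa}{1+(\kappa-1)u}.$$

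For the first type alone, the cheap action is the unique ratio-optimal choice.

For Theorem 2(b), take $\epsilon=0$. A $1$-consistent algorithm makes $o(K)$ expensive decisions in expectation when all $K$ tasks have the first type. By causality, the same holds on the first stretch of our sequence. Thus $\limsup_K\theta_K\le u/\kappa$, and robustness requires $\rho\ge y/(1+(\kappa-1)u)$. This tends to $\kappa$ as $u\to0$ and $y\to\kappa$.

For Theorem 3(b), take $\epsilon>0$. The expensive action is now the unique ratio-optimal choice for the second type. A tracking algorithm therefore has

$$\theta_K\to\frac{u/\kappa+(1-u)\epsilon}{u+\kappa(1-u)}.$$

Let $\epsilon\to0$, and then let $u\to0$ and $y\to\kappa$. The required factor tends to $\kappa^2$. □

## F Proof of Theorem 3(a)

This appendix uses the notation and original units of Huang and Liu (2026), and its constants may depend on the model. COLD has value estimates $\hat V_1^k$ and $\check W_1^k$, a parameter $v=H^2\sqrt K$, and a variable $\gamma_k\in[\gamma_{\min},\gamma_{\max}]=[1/(Hc_{\max}),1/(Hc_{\min})]$. Its queue is $J_{k+1}=[J_k+\check W_1^k-1/\gamma_k]_+$.

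We use the following facts from that paper. Their proofs make no use of the distribution of the types. All values are evaluated at $(m_k,s_1^k)$, and $\mathcal E$ is an event of probability at least $1-1/K$.

1. We have $0\le J_k\le\mathcal O(v)$ (their Lemma 11).
2. On $\mathcal E$, the errors $\hat V_1^k-V_1^{\pi^k}$ and $W_1^{\pi^k}-\check W_1^k$ are nonnegative, by backward induction from their Lemma 6. Their expected sums are $\tilde{\mathcal O}(\sqrt K)$ (their Lemma 7).
3. On $\mathcal E$, for every policy $\pi$ and every $\gamma^\star\in[\gamma_{\min},\gamma_{\max}]$,

$$\hat V_1^k\ge\frac{\gamma^\star}{\gamma_{k-1}}\Big[V_1^\pi-\frac{J_k}{v}\Big(W_1^\pi-\frac1{\gamma^\star}\Big)\Big]+\Phi_{k+1}-\Phi_k-\mathcal O(K^{-1/2}), \tag{13}$$

where $\Phi_k=J_k^2/(2v)+v(\gamma^\star-\gamma_{k-1})^2/2=\mathcal O(\sqrt K)$. Inequality (13) is their Lemma 13 divided by $v$, with their Lemma 9 substituted. The event $\mathcal E^c$ contributes $\mathcal O(1)$ to each expected sum below.

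**Robustness.** Take $\gamma^\star=\gamma_{\min}$, and let $\pi$ maximize reward. Then $W_1^\pi\le1/\gamma^\star$ and $\gamma^\star/\gamma_{k-1}\ge1/\kappa$. Summing (13) and using fact 2 shows that COLD earns at least $1/\kappa$ of the maximum expected reward, up to $\tilde{\mathcal O}(\sqrt K)$. Its cost is at most $\kappa$ times that of any policy, so it is $\kappa^2$-robust.

**Tracking.** Consider a stretch $I$ of a single type. Let $\pi$ be ratio-optimal for that type, with expected reward $r^\star$ and expected cost $c^\star$, and take $\gamma^\star=1/c^\star$. The variables $J_k$ and $\gamma_{k-1}$ are determined before $s_1^k$ is drawn, so the queue term in (13) has mean zero. Therefore

$$\mathbb E\sum_{k\in I}\hat V_1^k\ge\frac{r^\star}{c^\star}\,\mathbb E\sum_{k\in I}\frac1{\gamma_{k-1}}-\mathcal O(\sqrt K)\ge\frac{r^\star}{c^\star}\,\mathbb E\sum_{k\in I}\check W_1^k-\mathcal O(\sqrt K).$$

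The second step uses $1/\gamma_k\ge\check W_1^k-(J_{k+1}-J_k)$ and fact 1. By fact 2, replacing the estimates by the true values costs $\tilde{\mathcal O}(\sqrt K)$. Since $|I|=\Omega(K)$ and no policy exceeds the ratio $r^\star/c^\star$ on this type, the ratio on $I$ tends to $r^\star/c^\star$. □
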